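\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\js}{\langle s\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The best decay rate of the one dimensional wave equation with in-domain damping and Wentzell boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a string with a point mass at each end, boundary velocity feedbacks, and an integral action at one end. Dahmani, Chitour, Nguyen and Roman showed that a localized in-domain damping makes this system exponentially stable. We ask how large the decay rate can be. For a homogeneous string with Dirichlet conditions it can be arbitrarily large, by a theorem of Castro and Cox. We prove that this fails here. For each positive Lipschitz coefficient and each mass $m>0$ at the end without integral action, the rate is bounded over all bounded, non-negative, time-independent dampings and all positive gains. For the homogeneous unit string, the best rate in the energy norm is asymptotic to $\frac12\log(1/m)$ as $m\to0$. It is asymptotic to $\sqrt{3/m}$ as $m\to\infty$, the other mass being fixed.
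\end{abstract}

\tableofcontents

\section{Introduction}

The wave equation with Wentzell boundary conditions describes an elastic body whose boundary has its own inertia. In one dimension it is a standard model for a crane cable carrying a load \cite{CM} and for the torsion of a drill string \cite{TATD}. Velocity feedback on an end mass does not by itself give exponential decay, see \cite{MRC,CM}. Chitour, Nguyen and Roman \cite{CNR} obtained exponential regulation by proportional-integral control when a damping acts on the whole string. Dahmani, Chitour, Nguyen and Roman \cite{DCNR} extended this to localized dampings, in $L^2$ and, for a homogeneous string, in $L^p$ with $2<p<\infty$. These results provide a positive decay rate, but do not say how far a good design can raise it.

The corresponding question for Dirichlet conditions is well understood. Cox and Zuazua \cite{CZ1} identified the decay rate with the spectral abscissa for dampings of bounded variation, and Freitas \cite{F} found that constant dampings are not optimal. Castro and Cox \cite{CC} then proved that there is no limit at all: the rate of $u_{tt}-u_{xx}+\frac{2}{x+\eps}u_t=0$ tends to infinity as $\eps\to0$. Their singular damping was studied further by Freitas, Hefti and Siegl \cite{FHS}. A massless end with a matched damper even brings a homogeneous string to rest in finite time, see \cite{CZ2}. One could therefore expect arbitrarily large rates in \cite{DCNR}, where both the damping and three boundary gains can be chosen. We show that the opposite is true. To our knowledge, no bound valid for all dampings and all gains was known for this system.

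The system of \cite{DCNR} is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
u_{tt}-(a(x)u_x)_x=-q(x)u_t\quad\mbox{ in }\mathbb R_+\times(0,1),\\[3pt]
u_t(t,1)=\eta_1(t),\qquad u_t(t,0)=\zeta_1(t),\\[3pt]
\dot\eta_1=-\alpha_1\eta_1-\alpha_2\eta_2-\beta_1u_x(t,1),\qquad \dot\eta_2=\eta_1,\\[3pt]
\dot\zeta_1=-\gamma_1\zeta_1+\mu_1u_x(t,0),
\end{array}\right.
\end{equation}
and we keep the assumptions made there:
\begin{enumerate}
\item[(A1)] $a$ is Lipschitz and positive on $[0,1]$;
\item[(A2)] $q\in L^\infty(0,1)$ is non-negative and has a positive lower bound on some open interval;
\item[(A3)] $\alpha_1,\alpha_2,\beta_1,\gamma_1,\mu_1>0$.
\end{enumerate}
The controlled end $x=1$ has mass $a(1)/\beta_1$. The end $x=0$, which we call the load, has mass $a(0)/\mu_1$. We regard $a,\beta_1,\mu_1$ as given and $q,\alpha_1,\alpha_2,\gamma_1$ as design parameters. No constraint is put on the size or on the support of $q$.

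Section \ref{s2} contains the statements. In Section \ref{s3} we prove that the best rate is finite. Its asymptotics are found in Section \ref{s4} for a light load and in Section \ref{s5} for a heavy load. Section \ref{s6} shows that the limitation disappears for a homogeneous string when a restoring force is applied to the load.

\section{Statement of the main results}\label{s2}

The energy of a solution of \eqref{sys} is
\[
E(t)=\frac12\int_0^1(u_t^2+au_x^2)\,dx+\frac{a(1)}{2\beta_1}(\eta_1^2+\alpha_2\eta_2^2)+\frac{a(0)}{2\mu_1}\zeta_1^2 .
\]
The \emph{decay rate} $\tau$ is the supremum of the numbers $\sigma$ for which there is $C>0$ such that every solution satisfies
\[
E(t)\le Ce^{-2\sigma t}E(0)\quad\mbox{ for }t\ge0 .
\]
Theorem 2.1 of \cite{DCNR} states that $\tau>0$. The \emph{best decay rate} is
\[
\tau_*(a,\beta_1,\mu_1)=\sup\big\{\tau:\ q\mbox{ satisfies (A2)},\ \ \alpha_1,\alpha_2,\gamma_1>0\big\}.
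\]
Our first result is that it is finite, even if the mass of the controlled end can also be chosen.

\begin{theorem}\label{th1}
Let $a$ satisfy (A1) and let $\mu_1>0$. Then
\[
\sup_{\beta_1>0}\tau_*(a,\beta_1,\mu_1)<+\infty .
\]
\end{theorem}

For a homogeneous string we determine the size of $\tau_*$, with sharp constants, at both ends of the range of $\mu_1$. We begin with a light load.

\begin{theorem}\label{th2}
Assume that $a\equiv1$. Then, uniformly in $\beta_1>0$,
\[
\tau_*(1,\beta_1,\mu_1)=\Big(\frac12+o(1)\Big)\log\mu_1\quad\mbox{ as }\mu_1\to+\infty .
\]
Moreover, let $\mu_1\ge1$ and $\beta_1>0$, and define $\sigma$ by $2\sigma e^{2\sigma}=\mu_1$. Then $\tau\ge\sigma$ for suitable gains and an explicit damping supported in $[1-\frac1{4\sigma},1]$.
\end{theorem}

Thus a damping localized near the controller is optimal to leading order. For a heavy load the answer is the following.

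\begin{theorem}\label{th3}
Assume that $a\equiv1$ and fix $\beta_1>0$. Then
\[
\tau_*(1,\beta_1,\mu_1)=(1+o(1))\sqrt{3\mu_1}\quad\mbox{ as }\mu_1\to0 .
\]
\end{theorem}

\begin{remark}\rm
The upper bounds are caused by eigenvalues (Lemma \ref{lem-spec}), and the eigenfunctions belong to $W^{2,\infty}(0,1)$. They therefore also limit the $L^p$ result of \cite{DCNR}. If the $L^p$ energy defined there satisfies $E_p(t)\le Ce^{-p\sigma t}E_p(0)$ for all solutions, then $\sigma\le\tau\le\tau_*$.
\end{remark}

Theorem \ref{th1} rests on the following mechanism. If the rates were unbounded, the characteristic functions would converge, after normalization, to an entire function without zeros. Its exponential type would be at most the travel time $L$, so it would be $O(e^{Ls})$ as $s\to+\infty$. But the load forces it to grow at least like $se^{Ls}$. This is akin to the Bode--Fano obstruction to matching a reactive load \cite{Fano}. The difficulty is the normalization, since the damping and the gains are unbounded near the controlled end. The argument is by compactness and gives no explicit value of $\tau_*$ for a given $\mu_1$.

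For Theorem \ref{th2} we show that a fast design must converge, away from the controlled end, to a point damper placed at the load or at the midpoint. The midpoint is excluded by an argument at high frequency. In the remaining case the constant $\frac12$ comes from an identity on the negative real axis. Theorem \ref{th3} reduces to an extremal problem for Stieltjes functions. Its solution has a triple eigenvalue, in line with the known tendency of optimal spectral abscissas to occur at multiple eigenvalues \cite{BLO}.

\section{Finiteness of the best rate - Proof of Theorem \ref{th1}}\label{s3}

\subsection{The eigenvalue problem}

The quantity $u_*=u(t,1)-\eta_2(t)$ is constant in time. After subtracting it from $u$, we may assume that $\eta_2=u(\cdot,1)$. System \eqref{sys} then defines a contraction semigroup on the energy space, whose generator has compact resolvent \cite[Section 3.2]{DCNR}.

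We use the travel time from the controlled end as space variable:
\[
y=\int_x^1a^{-1/2},\qquad L=\int_0^1a^{-1/2},\qquad \rho=\sqrt a .
\]
From now on \emph{the controlled end is $y=0$ and the load is at $y=L$}. We view $\rho$ and $q$ as functions of $y$, and primes denote derivatives in $y$. Set
\[
m=\frac{\rho(L)^2}{\mu_1},\quad d=m\gamma_1,\qquad m_c=\frac{\rho(0)^2}{\beta_1},\quad d_c=m_c\alpha_1,\quad\kappa=m_c\alpha_2 .
\]
Choosing the gains amounts to choosing $d,d_c,\kappa>0$. For $s\in\mathbb C$, the solutions of
\begin{equation}\label{ode}
(\rho v')'=\rho(s^2+sq)v\ \mbox{ in }(0,L),\qquad (\rho v')(0)=(m_cs^2+d_cs+\kappa)v(0)
\end{equation}
form a space of dimension one. The number $s$ is an eigenvalue if and only if
\begin{equation}\label{defF}
F(s):=(ms^2+ds)v(L)+(\rho v')(L)
\end{equation}
vanishes for a non-zero solution $v$. On $H^1(0,L)$ we introduce the forms
\begin{gather*}
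M[v]=\int_0^L\rho|v|^2+m_c|v(0)|^2+m|v(L)|^2,\qquad
D[v]=\int_0^L\rho q|v|^2+d_c|v(0)|^2+d|v(L)|^2,\\
K[v]=\int_0^L\rho|v'|^2+\kappa|v(0)|^2,\qquad P_s=s^2M+sD+K .
\end{gather*}
The eigenvalues are the $s$ for which $P_s$ has a kernel. They are non-zero and satisfy $\Re s\le0$. The next lemma collects facts that are classical for Dirichlet conditions, see \cite{CZ1}.

\begin{lemma}\label{lem-spec}
Assume (A1)--(A3). Then
\begin{enumerate}
\item[(a)] $-\tau$ is the supremum of the real parts of the eigenvalues;
\item[(b)] $2L\tau\le Q:=\int_0^Lq\,dy$;
\item[(c)] $P_{-\sigma}$ is positive definite for $0\le\sigma<\tau$. In particular,
\begin{equation}\label{pos}
D\le\sigma^{-1}K+\sigma M\quad\mbox{ for }0<\sigma\le\tau .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The Riemann invariants $A=v+v'/s$ and $B=v-v'/s$ satisfy
\begin{equation}\label{AB}
A'=sA+\frac q2(A+B)-\frac{\rho'}{2\rho}(A-B),\qquad B'=-sB-\frac q2(A+B)+\frac{\rho'}{2\rho}(A-B).
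\end{equation}
Let $|s|\to\infty$ in a vertical strip. Once the diagonal part of \eqref{AB} is factored out, the coefficients are fixed bounded functions multiplied by $e^{\pm2sy}$. Their primitives tend to zero uniformly, by the Riemann--Lebesgue lemma. The transfer matrix from $0$ to $L$ is therefore
\begin{equation}\label{transfer}
\sqrt{\rho(0)/\rho(L)}\ \operatorname{diag}\big(e^{sL+Q/2},e^{-sL-Q/2}\big)+o(1).
\end{equation}
With $v(0)=1$ this gives $F(s)=cs^3\big(\sinh(sL+Q/2)+o(1)\big)$ for some $c>0$. By Rouch\'e's theorem, there are eigenvalues whose real parts tend to $-Q/(2L)$. Hence (b) follows from (a).

Let $-\tau_0$ be the supremum in (a). Clearly $\tau\le\tau_0\le Q/(2L)$. Let $\sigma<\tau_0$ and consider the resolvent equation, with right-hand side $f$, for large $s$ in the strip $-\sigma\le\Re s\le1$. In Riemann invariants it is \eqref{AB} with a source of size $O(\|f\|)$ in $L^2$. At both ends the boundary condition reads $A+B=O(|s|^{-1})(|A|+|B|+\|f\|)$. Since $|\sinh(sL+Q/2)|$ is bounded below in the strip, \eqref{transfer} and variation of constants give $\sup(|A|+|B|)\le C\|f\|$. The resolvent is thus bounded in $\Re s\ge-\sigma$, and the Huang--Pr\"uss theorem \cite{H,P} gives $\tau\ge\sigma$. This proves (a).

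Finally, $P_0=K$ is coercive, and $M$ and $D$ are compact relative to $K$. At the first $\sigma>0$ for which $P_{-\sigma}$ is not positive definite, it has a kernel, so $-\sigma$ is an eigenvalue. This proves (c).
\end{proof}

\subsection{A normalization of the characteristic function}

We fix $a$ and consider a sequence of systems satisfying (A2) and (A3), together with numbers $\nu_j$, such that
\begin{equation}\label{H}
m_j\mbox{ is bounded},\qquad \nu_j\le\tau_j,\qquad\nu_j\to+\infty .
\end{equation}
Nothing else is assumed on $q,d,m_c,d_c,\kappa$. We mostly omit the index $j$, which is taken large. Fix $\theta\in(0,1)$. The positive constants $c,C$ may depend on $a$, $\theta$ and $\sup m_j$, but not on $j$. We write $\js=1+|s|$.

If $w\in H^1_0(0,h)$ is extended by zero, then $M[w]\le C_0h^2K[w]$, where $C_0$ depends only on $a$. We set $h=c_\theta/\nu$, with $c_\theta\in(0,1]$ so small that $4C_0c_\theta^2\le1-\theta$. By \eqref{pos} with $\sigma=\nu$,
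\begin{equation}\label{coer}
|s|D[w]+|s|^2M[w]\le\frac{1+\theta}2K[w]\quad\mbox{ for }w\in H^1_0(0,h),\ |s|\le\theta\nu .
\end{equation}

\begin{lemma}\label{lem-q}
Assume \eqref{H} and set $H=\kappa+m_c$. Then $\nu+d_c+Q\le CH$, $d\le C$, and
\begin{equation}\label{qbound}
\int_h^ryq\,dy\le Cr,\qquad\int_r^Lq\,dy\le C\Big(1+\log\frac Lr\Big)\quad\mbox{ for }h\le r\le L .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{pos} with $\sigma=1$ to the function $1$. This gives $d_c+Q\le C(H+1)$. Since $Q\ge2L\nu\to\infty$, the first assertion follows. The function $\min(1,3y/L)$ gives in the same way $d+\int_{L/3}^Lq\le C$.

For $h\le r\le L/3$, take the piecewise affine function equal to $1$ on $[r,2r]$ and to $0$ at $0$ and on $[3r,L]$. Take $\sigma=c_\theta/r\le\nu$. Then \eqref{pos} gives $\int_r^{2r}q\le C$. Summation over dyadic intervals yields \eqref{qbound}.
\end{proof}

\begin{lemma}\label{lem-norm}
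Assume \eqref{H}. There are non-zero solutions $v(\cdot,s)$ of \eqref{ode}, holomorphic in $|s|<\theta\nu$ and real for real $s$, such that
\begin{gather}
h^{-1}|v(h,s)|+|v'(h,s)|\le C\js^2,\label{ath}\\
y^{-1}|v(y,s)|+|v'(y,s)|\le C\js^Ce^{|\Re s|y}\quad\mbox{ for }h\le y\le L.\label{upv}
\end{gather}
The corresponding function $F$ has no zero in $|s|<\theta\nu$ and satisfies
\begin{equation}\label{Fb}
|F(s)|\le C\js^Ce^{L|\Re s|}\ \mbox{ for }|s|<\theta\nu,\qquad F(s)\ge c(1+ms)e^{Ls}\ \mbox{ for }1\le s<\theta\nu .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the interval $[0,h]$.} On $H^1(0,h)$ consider the bilinear form and the seminorm
\[
b(\phi,\psi)=\int_0^h\rho\big(\phi'\psi'+(s^2+sq)\phi\psi\big),\qquad\|\phi\|^2=\int_0^h\rho\big(|\phi'|^2+(|s|^2+|s|q)|\phi|^2\big).
\]
We have $|b(\phi,\psi)|\le\|\phi\|\|\psi\|$, and $\Re b(w,\bar w)\ge c\|w\|^2$ on $H^1_0(0,h)$ by \eqref{coer}. Let $e_0=1-y/h$ and $e_1=y/h$. By the Lax--Milgram lemma, the differential equation in \eqref{ode} has a unique solution $\phi_i\in e_i+H^1_0(0,h)$. It is holomorphic in $s$, and $\|\phi_i\|\le C\|e_i\|$.

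Extend $e_1$ to a hat function on $[0,2h]$ and use \eqref{pos} with $\sigma=\nu$. This gives $\|e_1\|^2\le C/h$. Lemma \ref{lem-q} gives $\|e_0\|^2\le CH\js$. Put
\[
\Lambda_{ik}=b(\phi_i,\phi_k),\qquad \lambda=\Lambda_{00}+m_cs^2+d_cs+\kappa .
\]
Then
\[
|\lambda|\le CH\js^2,\qquad|\Lambda_{01}|^2\le CH\js/h,\qquad|\Lambda_{11}|\le C/h .
\]
Define $v=\frac hH(\lambda\phi_1-\Lambda_{01}\phi_0)$ on $[0,h]$ and continue it to $[0,L]$ as a solution. Every solution $\phi$ of the differential equation satisfies $b(\phi,\phi_0)=-(\rho\phi')(0)$ and $b(\phi,\phi_1)=(\rho\phi')(h)$. It follows that $v$ satisfies the boundary condition in \eqref{ode}. Also $\Lambda_{01}=-(\rho\phi_1')(0)\ne0$, so $v\not\equiv0$. Moreover
\[
v(h)=\frac hH\lambda,\qquad(\rho v')(h)=\frac hH\big(\lambda\Lambda_{11}-\Lambda_{01}^2\big),
\]
which gives \eqref{ath}. For real $s\ge1$ the matrix $(\Lambda_{ik})$ is non-negative, $\Lambda_{11}\ge c/h$, and $\lambda-\Lambda_{00}\ge H$. Hence
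\begin{equation}\label{lowh}
v(h,s)\ge0,\qquad v'(h,s)\ge c\quad\mbox{ for }1\le s<\theta\nu .
\end{equation}

\emph{Step 2: upper bounds.} Let $r=\min(L,1/\js)\ge h$ and $g(y)=|v(h)|/h+\sup_{[h,y]}|v'|$. Then $|v(y)|\le yg(y)$, and
\[
g(y)\le Cg(h)+C\int_h^y(|s|^2+|s|q(t))\,t\,g(t)\,dt .
\]
By \eqref{qbound} and Gronwall's lemma, $g(r)\le C\js^2$. On $[r,L]$ the function $e=(|sv|^2+|v'|^2)^{1/2}$ satisfies $e'\le(|\Re s|+q+C)e$, and $\int_r^Lq\le C+C\log\js$. This proves the bound on $v'$ in \eqref{upv}. The bound on $v$ follows by integration. The upper bound on $F$ follows because $m$ and $d$ are bounded.

\emph{Step 3: the lower bound.} Let $1\le s<\theta\nu$. By \eqref{lowh} and $q\ge0$, both $v$ and $v'$ are non-negative on $[h,L]$. Hence $(v'+sv)'\ge(s-C)(v'+sv)$. Since $sh\le1$, we get $v'+sv\ge ce^{sy}$, that is, $(e^{sy}v)'\ge ce^{2sy}$. Thus $v(y)\ge ce^{sy}/s$ for $y\ge L/2$. Integrating $(\rho v')'\ge\rho s^2v$ then gives $v'(L)\ge ce^{sL}$. The lower bound in \eqref{Fb} now follows from \eqref{defF}.

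Finally, $F$ has no zero in the disc because $\nu\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Consider any sequence satisfying \eqref{H}. By \eqref{Fb} and Montel's theorem, a subsequence of $F_j$ converges locally uniformly to a real entire function $F_\infty\not\equiv0$ of exponential type. By Hurwitz's theorem $F_\infty$ has no zero, so $F_\infty(s)=c_0e^{c_1s}$ by Hadamard's theorem. The two bounds in \eqref{Fb} force $c_1=L$:
\begin{equation}\label{Finf}
F_\infty(s)=c_0e^{Ls},\qquad c_0>0 .
\end{equation}
If the theorem were false, there would be such a sequence with $m_j=m>0$ fixed. Then \eqref{Fb} and \eqref{Finf} would give $c_0\ge c(1+ms)$ for all $s\ge1$, which is impossible.
\end{proof}

\section{Analysis for a light load - Proof of Theorem \ref{th2}}\label{s4}

In the rest of the paper $a\equiv1$. Thus $L=1$, $\rho=1$, $y=1-x$ and $m=1/\mu_1$. System \eqref{AB} becomes
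\begin{equation}\label{AB1}
A'=sA+qv,\qquad B'=-sB-qv,\qquad v=\tfrac12(A+B).
\end{equation}
We record that
\begin{gather}
\big(|A|^2-|B|^2\big)'=2\Re s\,\big(|A|^2+|B|^2\big)+4q|v|^2,\label{flux}\\
2F(s)/s=(ms+d+1)A(1)+(ms+d-1)B(1).\label{FAB}
\end{gather}
In the first three subsections we consider a sequence satisfying \eqref{H} with $m\to0$. We pass to subsequences freely.

\subsection{Concentration of the damping}

Let $v$ be given by Lemma \ref{lem-norm} and put $N(s)=v(1,s)$. Define two measures on $[0,1]$ by
\[
\mathfrak q_j=q\,\mathbf 1_{[h,1]}\,dy+d\,\delta_1,\qquad\pi_j=(y-h)\,\mathfrak q_j .
\]

\begin{lemma}\label{lem-atom}
Along a subsequence, $\pi_j$ converges weakly to $\delta_\xi$ with $\xi=1$ or $\xi=\frac12$. If $\xi=1$, then $N(s)\to c_0\sinh(s)/s$ locally uniformly, with $c_0$ as in \eqref{Finf}.
\end{lemma}

\begin{proof}
Let $w$ and $\tilde w$ solve $w''=(s^2+sq)w$ on $[h,1]$, with Cauchy data $(0,1)$ and $(1,0)$ at $h$. Put $\Delta_j(s)=w'(1)+ds\,w(1)$. For bounded $s$, \eqref{qbound} and Gronwall's lemma give $w'=O(1)$ and $\tilde w'=O(\log(1/h))$. Since $v=v'(h)w+v(h)\tilde w$, $v(h)=O(h)$ and $m\to0$, we obtain
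\begin{equation}\label{split}
F(s)=v'(h,s)\Delta_j(s)+o(1),\qquad N(s)=v'(h,s)w(1,s)+o(1).
\end{equation}
By \eqref{ath} we may assume that $v'(h,\cdot)$ converges to a polynomial, and that $\Delta_j$ converges to an entire function. Their product is $c_0e^s$, so the polynomial is constant. As $\Delta_j(0)=1$, we conclude that $v'(h,s)\to c_0$ and $\Delta_j(s)\to e^s$ locally uniformly.

The function $w$ solves
\begin{equation}\label{volt}
w(y)=\frac{\sinh s(y-h)}s+\int_{[h,y]}\sinh s(y-t)\,w(t)\,d\mathfrak q_j(t).
\end{equation}
Iterating, and writing $y_0=h$, we find
\[
\Delta_j(s)=\cosh s(1-h)+\sum_{n\ge1}\int_{y_1<\dots<y_n}\cosh s(1-y_n)\prod_{k=1}^n\sinh s(y_k-y_{k-1})\,d\mathfrak q_j^{\otimes n}.
\]
Let $I_n=\int_{y_1<\dots<y_n}\prod_k(y_k-y_{k-1})\,d\mathfrak q_j^{\otimes n}$. Comparing the coefficients of $s$, $s^2$ and $s^3$ with those of $e^s$ gives
\[
I_1\to1,\qquad\frac{(1-h)^2}2+I_2\to\frac12,\qquad\int\Big(\frac{(y-h)^2}6+\frac{(1-y)^2}2\Big)d\pi_j+I_3\to\frac16 .
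\]
The mass of $\pi_j$ is $I_1$, so $\pi_j$ has a weak limit $\pi$ which is a probability measure. Since $\pi_j\le\mathfrak q_j$, we have $\iint(y_2-y_1)_+\,d\pi_j\,d\pi_j\le I_2\to0$. Hence $\pi=\delta_\xi$ for some $\xi$. Since $I_3\le I_1I_2\to0$, the third relation becomes $\xi^2+3(1-\xi)^2=1$. Its roots are $1$ and $\frac12$.

If $\xi=1$, the integral in \eqref{volt} at $y=1$ is $O\big(\int(1-t)\,d\pi_j\big)=o(1)$. The last assertion then follows from \eqref{split}.
\end{proof}

The two limits are a damper of strength $1$ at the load and a damper of strength $2$ at the midpoint. Both positions are known to be distinguished for strings without masses, see \cite{CZ2} and \cite{AHT}.

\subsection{Exclusion of the midpoint}

A bounded damping close to $2\delta_{1/2}$ stops acting as a point damper at high frequencies. To use this, we need to know how the controlled end can reflect waves at such frequencies.

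\begin{lemma}\label{lem-layer}
Let $\ell=\ell_j\to0$ with $\ell\nu\ge1$, and let $\omega=\omega_j\to+\infty$. Let $R_j(s)=B(\ell)/A(\ell)$, computed for a non-zero solution of \eqref{ode}. Then a subsequence of $z\mapsto R_j(i\omega+z)$ converges to a rational function, locally uniformly outside a finite subset of $\mathbb C$.
\end{lemma}

\begin{proof}
Let $\phi\in H^1(0,\ell)$ with $\phi(0)=0$. Reflect $\phi$ evenly about $\ell$, extend it by zero, and apply \eqref{pos} with $\sigma=1/\ell$. This gives $\int_0^\ell q|\phi|^2\le4\ell\int_0^\ell|\phi'|^2$. By duality, for every bounded $v$,
\[
\int_0^\ell\Big(\int_y^\ell q|v|\Big)^2dy\le4\ell\int_0^\ell q|v|^2 .
\]
Let $(A,B)$ be any non-zero solution of \eqref{AB1} and let $e^2=|A|^2+|B|^2$. Then $|e'|\le|\Re s|e+\sqrt2q|v|$. For $\ell|\Re s|\le1$ we deduce $e(y)\le C\big(e(\ell)+\int_y^\ell q|v|\big)$ on $[0,\ell]$. Therefore
\[
\int_0^\ell e^2\le C\ell\Big(e(\ell)^2+\int_0^\ell q|v|^2\Big).
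\]
Insert this in \eqref{flux}. If $|\Re s|\le c/\ell$ with $c$ small, and $|A(0)|\ge|B(0)|$, we get $|A(\ell)|^2-|B(\ell)|^2\ge-\frac12e(\ell)^2$. In particular,
\begin{equation}\label{passive}
A(\ell)\ne0,\qquad|B(\ell)|\le2|A(\ell)| .
\end{equation}

Take the initial data $(1+Z,1-Z)$ with $Z\in\mathbb C$, and write the solution at $\ell$ as $(A_0+ZA_1,B_0+ZB_1)$. Estimate \eqref{passive} applies when $\Re Z\ge0$, and also to $(A_1,B_1)$. Hence $r=B_1/A_1$, $g=A_0/A_1$ and $k=(B_0-rA_0)/A_1$ are holomorphic in $|\Re s|<c/\ell$, and
\[
\frac{B(\ell)}{A(\ell)}=r+\frac k{g+Z},\qquad|r|\le2,\qquad\Re g>0,\qquad|k|\le4\Re g .
\]
The last inequality is obtained by taking $Z=-i\Im g$.

Let $G=\Re g(i\omega)$. Since $\Re g>0$ on a disc about $i\omega$ whose radius tends to infinity, the Schwarz lemma gives $(g(i\omega+z)-g(i\omega))/G\to0$ locally uniformly. By the theorems of Montel and Liouville, we may assume that $r(i\omega+z)$ and $k(i\omega+z)/G$ tend to constants $r_\infty$ and $k_\infty$.

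The boundary condition in \eqref{ode} corresponds to $Z(s)=m_cs+d_c+\kappa/s$. Write
\[
\frac{g(i\omega)+Z(i\omega+z)}G=\frac{U_j(z)}{V_j(z)},
\]
where $U_j,V_j$ are polynomials of degree at most $2$ whose coefficients together form a unit vector. We may assume that $(U_j,V_j)\to(U,V)\ne(0,0)$. For $\Re z>0$ the quotient has real part at least $1$. Thus $|U|\ge|V|$ there, and $U\not\equiv0$. Away from the zeros of $U$, it follows that $R_j(i\omega+z)\to r_\infty+k_\infty V(z)/U(z)$.
\end{proof}

\begin{lemma}\label{lem-mid}
The case $\xi=\frac12$ does not occur.
\end{lemma}

\begin{proof}
Suppose that $\xi=\frac12$. Then $d\to0$. If $\ell=\ell_j\to0$ slowly enough, we also have $\ell\nu\ge1$ and
\begin{equation}\label{conc}
\int_\ell^1q\to2,\qquad\int_\ell^1|2y-1|\,q\to0 .
\end{equation}
The vector $X=(Ae^{-s(y-1/2)},Be^{s(y-1/2)})^T$ solves
\[
X'=\frac q2\begin{pmatrix}1&e^{-s(2y-1)}\\-e^{s(2y-1)}&-1\end{pmatrix}X .
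\]
Let $T^j(s)$ be the transfer matrix of this system from $\ell$ to $1$. Its determinant is $1$. For real $\omega$, we have $\|T^j(i\omega)\|\le\exp\int_\ell^1q\le8$, and $|T^j_{11}(i\omega)|\ge1$ by \eqref{flux}. By \eqref{conc} and Gronwall's lemma,
\begin{equation}\label{slow}
T^j(i\omega+z)-T^j(i\omega)\to0\quad\mbox{ uniformly for }\omega\in\mathbb R\mbox{ and bounded }z .
\end{equation}

We have $T^j_{22}(0)=1-\frac12\int_\ell^1q\to0$. For fixed $j$, as in \eqref{transfer}, $T^j_{22}(i\omega)$ tends to $\exp(-\frac12\int_\ell^1q)$ as $\omega\to\infty$, and this number is close to $e^{-1}$. We can therefore choose $\omega_j>0$ with $|T^j_{22}(i\omega_j)|=\frac1{10}$. By \eqref{slow}, $\omega_j\to\infty$, and we may assume that $T^j(i\omega_j+z)$ tends to a constant matrix $T$. Since $|T_{11}T_{22}|\le\frac8{10}$ and $\det T=1$, all four entries of $T$ are non-zero.

By \eqref{FAB}, every zero of
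\[
T^j_{11}+T^j_{12}R_je^{-s(1-2\ell)}+\frac{ms+d-1}{ms+d+1}\,e^{-s}\Big(T^j_{21}+T^j_{22}R_je^{-s(1-2\ell)}\Big)
\]
near $i\omega_j$ is an eigenvalue. Put $s=i\omega_j+z$ and recall that $m,d\to0$. By Lemma \ref{lem-layer}, a subsequence of these functions converges, locally uniformly outside a finite set, to
\[
f(z)=T_{11}+\big(T_{12}R(z)+\gamma T_{21}\big)e^{-z}+\gamma T_{22}R(z)e^{-2z},
\]
where $R$ is rational and $|\gamma|=1$. Whether or not $R\equiv0$, at least two of the three coefficients are non-zero. By Hadamard's theorem, $f$ has infinitely many zeros. Choose a zero $z_0$ outside the finite set. By Hurwitz's theorem, the $j$-th system has an eigenvalue $i\omega_j+z_0+o(1)$. This contradicts $\tau_j\to\infty$.
\end{proof}

\subsection{The upper bound}

Suppose that the upper bound in Theorem \ref{th2} fails. Then there are $\theta_0\in(0,1)$ and a sequence of systems, with arbitrary masses $m_c$, such that
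\begin{equation}\label{contra}
m\to0,\qquad\tau\ge\nu:=\frac1{2\theta_0}\log\frac1m .
\end{equation}
Thus \eqref{H} holds and $m\nu\to0$. Fix $\theta_0<\theta_1<\theta_2<\theta<1$ and $0<\eps<\theta_1-\theta_0$. By Lemmas \ref{lem-atom} and \ref{lem-mid}, we may assume that $N(s)\to c_0\sinh(s)/s$.

\emph{Step 1: $F$ is small on the negative axis.} The functions $\nu^{-1}\log|F(\nu z)|$ are harmonic in $|z|<\theta$. By \eqref{Fb}, they are at most $|\Re z|+o(1)$, and at $z=\theta/2$ they are at least $\theta/2-o(1)$. By Harnack's inequality they form a normal family. Every limit equals $\Re z$ in the right half-disc by the maximum principle, hence in the whole disc. Therefore
\begin{equation}\label{Fsmall}
|F(\nu z)|=e^{\nu\Re z+o(\nu)}\quad\mbox{ locally uniformly in }|z|<\theta .
\end{equation}

\emph{Step 2: $N$ is large at some point of the negative axis.} We claim that for large $j$ there is $\sigma\in[\theta_1\nu,\theta_2\nu]$ with
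\begin{equation}\label{Nlarge}
|N(-\sigma)|\ge e^{\sigma-\eps\nu}.
\end{equation}
By \eqref{upv}, there is a fixed integer $n$ such that $g(s)=e^sN(s)(1-s)^{-n}$ is bounded by some $C\ge1$ in the half-disc $\{|s|<\theta\nu,\ \Re s<0\}$. If the claim fails along a subsequence, then $|g|\le e^{-\eps\nu}$ on $[-\theta_2\nu,-\theta_1\nu]$.

Consider the fixed domain $\{|z|<\theta,\ \Re z<0\}\setminus[-\theta_2,-\theta_1]$. By Hopf's lemma at $0$, the harmonic measure of the slit, seen from $-t$, is at least $ct$ for small $t>0$. After rescaling, the two-constants theorem gives $|g(-t)|\le Ce^{-c\eps t}$ for each fixed $t>0$ and all large $j$. In the limit,
\[
\frac{c_0(1-e^{-2t})}{2t(1+t)^n}\le Ce^{-c\eps t}\quad\mbox{ for all }t>0 .
\]
This is false for large $t$, which proves the claim.

\emph{Step 3: an identity for the mass.} Let $f=v'/s$ and $\Phi=F/s=(ms+d)N+f(1)$, and let a dot denote $\partial_s$. From $v'=sf$ and $f'=(s+q)v$ we get the Green identity $(v\dot f-f\dot v)'=v^2-f^2=AB$. Hence
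\[
mN^2+\int_h^1AB\,dy=N\dot\Phi-\Phi\dot N-(v\dot f-f\dot v)(h).
\]
Take $s=-\sigma$, with $\sigma$ from Step 2. We bound the right-hand side by \eqref{ath}, \eqref{upv}, \eqref{Fsmall} and Cauchy's estimates on the disc $|s+\sigma|\le1$. This gives
\begin{equation}\label{mass}
mN(-\sigma)^2+\int_h^1AB\,dy\le e^{o(\nu)} .
\end{equation}

\emph{Step 4: a lower bound for the integral.} The real function $v=v(\cdot,-\sigma)$ has no zero in $[0,1]$. Indeed $v(0)\ne0$, and $v(y_1)=0$ would give $P_{-\sigma}[v\mathbf 1_{[0,y_1]}]=0$, contrary to Lemma \ref{lem-spec}(c). Since \eqref{mass} is quadratic in $v$, we may assume that $v>0$. Then $FN=P_{-\sigma}[v]>0$, so $\Phi<0$. As $m\sigma<1$, we get
\[
B(1)=(1+d-m\sigma)N-\Phi>0 .
\]
By \eqref{AB1}, $e^{-\sigma y}B$ is non-increasing and $e^{\sigma y}A$ is non-decreasing. Together with \eqref{ath}, this yields
\[
0<B\le\nu^Ce^{\sigma y},\qquad A\ge-\nu^Ce^{-\sigma y}\quad\mbox{ on }[h,1].
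\]
Thus $AB\ge-\nu^{2C}$. Now \eqref{Nlarge} and \eqref{mass} give $m\le e^{-2(\theta_1-\eps)\nu+o(\nu)}$. But $m=e^{-2\theta_0\nu}$ by \eqref{contra}, and $\theta_0<\theta_1-\eps$. This contradiction proves the upper bound. \qed

\subsection{The lower bound}

We place the profile of Castro and Cox \cite{CC} in a layer at the controlled end. The next lemma shows that the gains can compensate for the mass of that end.

\begin{lemma}\label{lem-CC}
Let $m_c,\sigma,\delta>0$ and $\ell\in(0,1]$. For small $\eps>0$, set
\[
q=\frac2{y+\eps}\mathbf 1_{[0,\ell]},\qquad n=\eps^{-2},\qquad d_c=1+2m_cn,\qquad\kappa=\eps^{-1}+m_cn^2 .
\]
Then, for $-\sigma\le\Re s\le0$, every non-zero solution of \eqref{ode} satisfies $v(\ell)\ne0$ and
\[
\frac{v'(\ell)}{v(\ell)}=s+\frac1\ell+\varrho(s),\qquad|\varrho(s)|\le\delta\js .
\]
\end{lemma}

\begin{proof}
On $[0,\ell]$ the function $g=v'-(s+\frac1{y+\eps})v$ solves $g'=-(s+\frac1{y+\eps})g$. Also $g(0)=m_c(s+n)^2v(0)\ne0$. Solving these two first order equations gives
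\[
\frac{v(\ell)}{g(\ell)}=(\ell+\eps)^2e^{2s\ell}\Big(I+\frac1{m_c\eps^2(s+n)^2}\Big),\qquad I=\int_0^\ell\frac{e^{-2sy}}{(y+\eps)^2}\,dy .
\]
In the strip, $\js\eps^{-2}|s+n|^{-2}$ stays bounded as $\eps\to0$. It is therefore enough to show that $\js|I|\to\infty$ uniformly. We check this along sequences $(\eps,s)$ with $\eps\to0$.

If $\eps|s|\to\infty$, two integrations by parts give $2s\eps^2I\to1$. If $\eps s\to z$, then $z\in i\mathbb R$, and by dominated convergence
\[
\eps I\to\int_0^\infty\frac{e^{-2zt}}{(1+t)^2}\,dt=\int_0^\infty\frac{re^{-r}}{r+2z}\,dr .
\]
The last integral has positive real part. In both cases $\js|I|\to\infty$.
\end{proof}

Let $\mu_1\ge1$ and $2\sigma e^{2\sigma}=\mu_1=1/m$. Then $\sigma>\frac14$ and $m\sigma<1$. Take $d=1$ and $\ell=1/(4\sigma)$, and use the design of Lemma \ref{lem-CC}. In the strip $-\sigma\le\Re s\le0$ we have
\[
|2+ms|\ge\max(1,m|s|),\qquad|1+2\ell s|\ge\max(\tfrac12,2\ell|s|).
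\]
By \eqref{AB1} and \eqref{FAB}, for small $\delta$ an eigenvalue in this strip must satisfy
\[
1=\frac{ms}{2+ms}\cdot\frac{1+\ell\varrho}{1+2\ell s+\ell\varrho}\,e^{-2s(1-\ell)} .
\]
Uniformly in the strip, the modulus of the right-hand side is at most
\[
\frac m{2\ell}e^{2\sigma(1-\ell)}+O(\delta)=e^{-1/2}+O(\delta).
\]
For small $\delta$ there is thus no such eigenvalue, and $\tau\ge\sigma$ by Lemma \ref{lem-spec}(a). Since $\sigma=\frac12\log\mu_1-\frac12\log\log\mu_1+o(1)$, Theorem \ref{th2} is proved. \qed

\section{Analysis for a heavy load - Proof of Theorem \ref{th3}}\label{s5}

Here $m_c$ is fixed and $m=1/\mu_1\to\infty$.

\subsection{The upper bound}

We first solve the limiting extremal problem.

\begin{lemma}\label{lem-St}
Let $W$ be holomorphic in $\Omega=\mathbb C\setminus(-\infty,-1]$, non-negative on $[0,\infty)$, and such that $\Im W\ge0$ in the upper half-plane. Let $\lambda>0$. If $\lambda z^2+W(z)$ has no zero in $\Re z>-1$, then $\lambda\le3W(0)$.
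\end{lemma}

\begin{proof}
Put $w=z+1$ and $b(w)=1+W(w-1)/\lambda$, so that $z^2+W(z)/\lambda=w^2-2w+b(w)$. This expression is real and non-zero for $w>0$, and positive for $w>1$. It is therefore positive for all $w>0$. Since $b$ is non-decreasing on $(0,\infty)$, we get $b\ge b(0+)\ge0$ there.

Thus $b$ is holomorphic off $(-\infty,0]$, non-negative on $(0,\infty)$, and has non-negative imaginary part in the upper half-plane. By \cite[Theorem 6.2]{SSV}, such a function has a representation
\[
\frac{b(w)}w=b_0+\int_{[0,\infty)}\frac{dn(t)}{w+t},
\]
where $b_0\ge0$ and $n$ is a non-negative measure with $\int(1+t)^{-1}dn<\infty$.

The function $G(w)=w-2+b(w)/w$ has no zero in $\Re w>0$. For $r>0$, let $\omega(r)$ be the least $\omega\ge0$ for which the measure
\[
dp_r(t)=\frac{dn(t)}{(r+t)^2+\omega^2}
\]
has mass at most $1$. This mass is continuous in $(r,\omega)$, and strictly decreasing in $\omega$ unless $n=0$. Hence $\omega(r)$ is continuous. Either $\omega(r)=0$ or the mass equals $1$. In both cases $G(r+i\omega(r))$ is real, and
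\[
G(r+i\omega(r))=r-2+b_0+\int(r+t)\,dp_r(t).
\]
This quantity never vanishes and is positive for $r>2$. It is therefore positive for all $r>0$.

For $X\ge0$ we have $\frac{X^2}{1+X}\ge\frac{8X-4}9$, since this is equivalent to $(X-2)^2\ge0$. Consequently
\[
b(1)\ge b_0+\int\frac{(r+t)^2}{1+r+t}\,dp_r(t)\ge b_0+\frac89(2-b_0-r)-\frac49\ge\frac43-\frac89r .
\]
Letting $r\to0$ gives $1+W(0)/\lambda\ge\frac43$.
\end{proof}

Let $\lambda>0$, and consider a sequence of systems with $m\to\infty$ and $\tau\ge\nu:=\sqrt{\lambda/m}$. We must show that $\lambda\le3$. Equip $H^1(0,1)$ with the norm $\|v\|^2=K[v]+|v(1)|^2$, and let $\mathcal V=\{v:v(1)=0\}$. Since $m_c$ is fixed, $M[v]-m|v(1)|^2\le C\|v\|^2$. Hence, for bounded $z$,
\begin{equation}\label{scaled}
P_{\nu z}[v]=K[v]+z\nu D[v]+\lambda z^2|v(1)|^2+O(\nu^2)\|v\|^2 .
\end{equation}
By \eqref{pos} with $\sigma=\nu$, the forms $\nu D$ are uniformly bounded, and $0\le\nu D\le(1+o(1))K$ on $\mathcal V$. By the spectral theorem, $K+z\nu D$ is invertible on $\mathcal V$, with uniformly bounded inverse, for $z$ in a compact subset of $\Omega$ and $j$ large.

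Let $v_z$ satisfy $v_z(1)=1$ and $(K+z\nu D)(v_z,\phi)=0$ for all $\phi\in\mathcal V$. The Schur complement
\[
W_j(z)=K[v_z]+z\nu D[v_z]
\]
is holomorphic and locally uniformly bounded. It is non-negative for $z\ge0$, and has non-negative imaginary part for $\Im z>0$. Moreover $W_j(0)=\min\{K[v]:v(1)=1\}\le1$, as one sees by taking $v=y$. Let $W$ be the limit of a subsequence in $\Omega$.

By \eqref{scaled}, the Schur complement of $P_{\nu z}$ converges locally uniformly to $\lambda z^2+W(z)\not\equiv0$. It has no zero in $\Re z>-1$, since such a zero would give an eigenvalue $\nu z$. By Hurwitz's theorem and Lemma \ref{lem-St}, $\lambda\le3W(0)\le3$. \qed

\subsection{The lower bound}

Let $\eps=m^{-1/2}$. Let $q_0\ge0$ be a bounded function supported in $[0,\frac{17}{18}]$, and let $\kappa>0$. Both will be chosen independently of $m$. Take
\[
q=1+\eps^{-1}q_0,\qquad d=1,\qquad d_c=m_c .
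\]

We first show that, for small $\eps$, every eigenvalue with $\Re s\ge-2\eps$ satisfies $|s|\le R\eps$, where $R$ is an absolute constant. This is clear for real $s$. If $s$ is not real, the equation $P_s[v]=0$ for the eigenfunction gives $D[v]=-2\Re s\,M[v]$ and $K[v]=|s|^2M[v]$. Thus
\[
M[v]-m|v(1)|^2\le D[v]\le4\eps M[v].
\]
We may therefore normalize $v(1)=1$, and then $M[v]\le2m$ and $K[v]\le2m|s|^2$. Multiplying \eqref{ode} by $\chi=(18y-17)_+$ gives
\[
-(ms^2+s)=\int_0^1v'\chi'+(s^2+s)\int_0^1v\chi .
\]
Hence $m|s|^2\le C\sqrt m\,(|s|+|s|^2)$ with $C$ absolute, which proves the claim.

Now put $s=\eps z$ and normalize the solution of \eqref{ode} by $v(0)=1/\kappa$. As $\eps\to0$, $F(\eps z)$ converges locally uniformly to $F_0(z)=w'(1)+z^2w(1)$, where
\[
w''=zq_0w,\qquad w(0)=1/\kappa,\qquad w'(0)=1 .
\]
Let $\kappa\to\infty$, and let $q_0$ have integral $k=\frac{9\sqrt3}8$ and support shrinking to the point $y=\frac89$. Then, locally uniformly,
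\[
F_0(z)\to1+\frac89kz+z^2\Big(1+\frac8{81}kz\Big)=\Big(1+\frac z{\sqrt3}\Big)^3 .
\]
Given $\delta>0$, fix $\kappa$ and $q_0$ so that $F_0$ has no zero in the compact set $\{|z|\le R,\ \Re z\ge-\sqrt3+\delta\}$. For small $\eps$ the same holds for $F(\eps z)$. By the claim and Lemma \ref{lem-spec}(a), $\tau\ge(\sqrt3-\delta)\sqrt{\mu_1}$. Theorem \ref{th3} is proved. \qed

\section{A related system with arbitrarily large decay rate}\label{s6}

In \eqref{sys} no restoring force is applied to the load. For a homogeneous string, adding one removes the limitation.

\begin{proposition}
Let $a\equiv1$ and $\beta_1,\mu_1>0$. Replace the last equation of \eqref{sys} by
\[
\dot\zeta_1=-\gamma_1\zeta_1-\gamma_2\big(u(t,0)-u_*\big)+\mu_1u_x(t,0),\qquad u_*=u(0,1)-\eta_2(0).
\]
For every $\sigma>0$ there are $q$ satisfying (A2) and $\alpha_1,\alpha_2,\gamma_1,\gamma_2>0$ such that $\tau\ge\sigma$.
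\end{proposition}

\begin{proof}
The new term adds $m\gamma_2|v(1)|^2$ to $K$ and $m\gamma_2v(1)$ to $F$. The modified energy is equivalent to $E$, and the proof of Lemma \ref{lem-spec}(a) is unchanged. Use Lemma \ref{lem-CC} with $\ell=\delta=1$. For large $r$, take $d=2mr-1$ and $m\gamma_2=mr^2-1$. In the strip $-\sigma\le\Re s\le0$, the eigenvalue equation becomes $m(s+r)^2+\varrho(s)=0$. If $r$ is large, then $m|s+r|^2>\js\ge|\varrho(s)|$ throughout the strip, so there is no solution.
\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem{AHT} K.~Ammari, A.~Henrot, and M.~Tucsnak. Asymptotic behaviour of the solutions and optimal location of the actuator for the pointwise stabilization of a string. \emph{Asymptot. Anal.}, 28:215--240, 2001.

\bibitem{BLO} J.~V. Burke, A.~S. Lewis, and M.~L. Overton. Optimal stability and eigenvalue multiplicity. \emph{Found. Comput. Math.}, 1:205--225, 2001.

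\bibitem{CC} C.~Castro and S.~J. Cox. Achieving arbitrarily large decay in the damped wave equation. \emph{SIAM J. Control Optim.}, 39:1748--1755, 2001.

\bibitem{CNR} Y.~Chitour, H.-M. Nguyen, and C.~Roman. Lyapunov functions for linear damped wave equations in one-dimensional space with dynamic boundary conditions. \emph{Automatica}, 167:111754, 2024.

\bibitem{CM} F.~Conrad and A.~Mifdal. Strong stability of a model of an overhead crane. \emph{Control Cybernet.}, 27:363--374, 1998.

\bibitem{CZ1} S.~Cox and E.~Zuazua. The rate at which energy decays in a damped string. \emph{Comm. Partial Differential Equations}, 19:213--243, 1994.

\bibitem{CZ2} S.~Cox and E.~Zuazua. The rate at which energy decays in a string damped at one end. \emph{Indiana Univ. Math. J.}, 44:545--573, 1995.

\bibitem{DCNR} A.~Dahmani, Y.~Chitour, H.-M. Nguyen, and C.~Roman. One dimensional wave equation with in-domain localized damping and Wentzell boundary conditions. arXiv preprint, March 2025.

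\bibitem{Fano} R.~M. Fano. Theoretical limitations on the broadband matching of arbitrary impedances. \emph{J. Franklin Inst.}, 249:57--83 and 139--154, 1950.

\bibitem{F} P.~Freitas. Optimizing the rate of decay of solutions of the wave equation using genetic algorithms: a counterexample to the constant damping conjecture. \emph{SIAM J. Control Optim.}, 37:376--387, 1999.

\bibitem{FHS} P.~Freitas, N.~Hefti, and P.~Siegl. The damped wave equation with singular damping. arXiv:2002.03440, 2020.

\bibitem{H} F.~Huang. Characteristic conditions for exponential stability of linear dynamical systems in Hilbert spaces. \emph{Ann. Differential Equations}, 1:43--56, 1985.

\bibitem{MRC} \"O.~Morg\"ul, B.~P. Rao, and F.~Conrad. On the stabilization of a cable with a tip mass. \emph{IEEE Trans. Automat. Control}, 39:2140--2145, 1994.

\bibitem{P} J.~Pr\"uss. On the spectrum of $C_0$-semigroups. \emph{Trans. Amer. Math. Soc.}, 284:847--857, 1984.

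\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v cek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, second edition, 2012.

\bibitem{TATD} A.~Terrand-Jeanne, V.~Andrieu, M.~Tayakout-Fayolle, and V.~Dos Santos Martins. Regulation of inhomogeneous drilling model with a P-I controller. \emph{IEEE Trans. Automat. Control}, 65:58--71, 2020.

\end{thebibliography}
\end{document}
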